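# Nonnegative splines and moduli of smoothness in $L^p(\mathbb R^d)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E_h^+(f)$ be the distance in $L^p(\mathbb R^d)$, $1\le p<\infty$, from a nonnegative function $f$ to the nonnegative tensor product splines of order $r\ge\max(m,3)$ with uniform knots of step $h$. The least $\theta\ge0$ for which $E_h^+(f)\le C\omega_m(f,h)^{1-\theta}\|f\|_p^\theta$ is shown to be
$$\max_{0\le k\le d}\frac{k((m-2)p-k)}{mp(2p+k)}.$$
In particular, the second order Jackson inequality used by Kamont in estimating the ε-entropy of classes of nonnegative functions extends to order $m$ if and only if $m\le2+1/p$. For splines with nonnegative B-spline coefficients and $m\ge3$, the least exponent is $1-(2+1/p)/m$.

**1. Introduction.** We begin by defining the quantities to be compared. Fix $d,m\in\mathbb N$, $1\le p<\infty$ and an integer $r\ge\max(m,3)$. For $f\in L^p(\mathbb R^d)$ put
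$$\omega_m(f,t)=\sup_{|u|\le t}\|\Delta_u^mf\|_p,$$
where $\Delta_u^m$ is the difference of order $m$ with step $u$. Let $N^{(r)}$ be the B-spline with knots $0,1,\dots,r$ and integral $1$, and let $N_\nu(x)=\prod_iN^{(r)}(x_i-\nu_i)$ for $\nu\in\mathbb Z^d$. Denote by $\mathcal S_h$ the space of splines $g=\sum_\nu c_\nu N_\nu(\cdot/h)$ with $(c_\nu)\in\ell^p$. For $f\ge0$ define
$$E_h^+(f)=\inf\{\|f-g\|_p:g\in\mathcal S_h,\ g\ge0\},$$
$$\widetilde E_h(f)=\inf\{\|f-g\|_p:g\in\mathcal S_h,\ c_\nu\ge0\text{ for all }\nu\}.$$

Kamont [8] found the order of the ε-entropy of classes given by a bound on $\omega_m$ and a bound on the tail. Without a sign condition her result covers every $m$, but for nonnegative functions it is restricted to $m\le2$. The argument for $m=2$ rests on an estimate of Ciesielski ([4]; see [8], (3.18)), which gives
$$E_h^+(f)\le\widetilde E_h(f)\le C\omega_2(f,h).\tag{1.1}$$
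We determine how far (1.1) can be improved. More precisely, we find all $\theta\in[0,1]$ such that
$$E_h^+(f)\le C\,\omega_m(f,h)^{1-\theta}\|f\|_p^\theta\quad\text{for all }h>0\text{ and all nonnegative }f\in L^p(\mathbb R^d).\tag{1.2}$$
The case $\theta=0$ is Jackson's inequality.

In the uniform norm on a compact set, nonnegativity costs at most a factor $2$ (cf. [9], Theorem 2). Nonnegative coefficients may reduce the order to $h^2$ ([3]), and positive linear operators are also limited to the second order (see [12]). For $L^p$ on an interval, Beatson [1] obtained optimal orders for smooth functions. Hu [5] proved an estimate by $\omega_2$ for functions with a nonnegative extension, and only by $\omega_1$ in general. Further estimates and counterexamples are due to Hu, Kopotun and Yu ([6], [7]). Their higher order estimates involve derivatives of $f$ or averaged moduli, which are infinite for unbounded $f$. The best exponent in (1.2) that we can extract from earlier work is $\theta=1-2/m$ for $m\ge2$, which follows from (1.1) and Marchaud's inequality.

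THEOREM 1.3. *Inequality* (1.2) *holds if and only if $\theta\ge\theta_0$, where*
$$\theta_0=\max_{0\le k\le d}\frac{k((m-2)p-k)}{mp(2p+k)}.$$
*In particular, it holds with $\theta=0$ exactly when $m\le2$, or $m=3$ and $p=1$.*

The integer $k$ is the codimension of the set near which the extremal function almost vanishes. Maximizing over real $k$ gives $\theta_0\le(1-\sqrt{2/m})^2$ for $m\ge2$, whatever $d$ and $p$ are. For example, if $p=1$ and $m=8$, then $\theta_0=5/24$ for $d=1$ and $\theta_0=1/4$ for all $d\ge2$, whereas (1.1) gives $3/4$.

We prove a more general result, which takes into account the behaviour of $\omega_m(f,t)$ on both sides of $t=h$. For $0\le\alpha\le\beta\le m$ with $\beta>0$ put
$$\Omega(f,h)=\sup_{t>0}\frac{\omega_m(f,th)}{\max(t^\alpha,t^\beta)},$$
$$\kappa_k=(k/p-\alpha)_+,\qquad b_k=\beta-2-k/p,\qquad\sigma=\max_{0\le k\le d}\frac{\kappa_kb_k}{2+\kappa_k}.\tag{1.4}$$

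THEOREM 1.5. *Let $0\le\alpha\le\beta\le m$, $\beta>0$ and $0<\theta\le1$. The inequality*
$$E_h^+(f)\le C\,\Omega(f,h)^{1-\theta}\|f\|_p^\theta\tag{1.6}$$
*holds for all $h>0$ and all nonnegative $f\in L^p(\mathbb R^d)$ if and only if $\theta\ge\sigma/\beta$.*

Thus the loss of a power is unavoidable exactly when $(\alpha,\beta)$ contains one of the intervals $[k/p,\,2+k/p]$, $1\le k\le d$. For $\alpha=0$, $\beta=m$ we have $\omega_m(f,h)\le\Omega(f,h)\le2^m\omega_m(f,h)$ and $\sigma/\beta=\theta_0$.

For nonnegative coefficients the answer does not depend on $d$.

THEOREM 1.7. *Let $m\ge3$ and $q=2+1/p$. For all $h>0$ and all nonnegative $f\in L^p(\mathbb R^d)$,*
$$\widetilde E_h(f)\le C\omega_2(f,h)^{1-1/p}\omega_3(f,h)^{1/p},\tag{1.8}$$
$$\widetilde E_h(f)\le C\sum_{j\ge0}2^{-jq}\omega_m(f,2^jh).\tag{1.9}$$
*Inequality* (1.2) *holds with $\widetilde E_h$ in place of $E_h^+$ if and only if $\theta\ge1-q/m$.*

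These results concern the approximation inequality behind the restriction $m\le2$ in [8]; they do not change the entropy orders found there. We do not treat bounded domains, or $\theta=0$ in (1.6) for general $\alpha,\beta$.

To prove Theorem 1.5 we compare the size of the set where a local polynomial approximation of $f$ is negative with the number of places where such a set can occur. The idea of counting near-critical points through polynomial approximation is Yomdin's (see [14]). Our count uses the following theorem of Kurdyka [10], in the version for families due to Kurdyka and Parusiński [11].

THEOREM 1.10. *For each $n$ there is a constant $M(n)$ with the following property. Every semialgebraic set $\Gamma\subset\mathbb R^n\times\mathbb R^l$ is a finite union of sets $\Gamma^i$ such that, for every $w\in\mathbb R^l$, any two points $x,x'$ of the fibre $\Gamma^i_w\subset\mathbb R^n$ can be joined in $\Gamma^i_w$ by an arc of length at most $M(n)|x-x'|$.*

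Below, $C$ and $c$ are positive constants depending only on the fixed parameters. For $I\subset\{1,\dots,d\}$, we write $x_I$ or $\pi_Ix$ for the corresponding coordinates, and $\nabla_I$, $\nabla^2_I$ for the gradient and the Hessian in these coordinates. The family of dyadic cubes of side $2^j$ is denoted by $\mathcal D_j$. For $Q\in\mathcal D_0$, $Q^{(j)}$ is the cube of $\mathcal D_j$ containing $Q$.

We use the standard properties of B-splines. They form a nonnegative partition of unity, they reproduce polynomials of degree less than $r$, and $\|\sum c_\nu N_\nu\|_p\asymp\|c\|_{\ell^p}$. Moreover, $|c_\nu|\le C\|\sum c_{\nu'}N_{\nu'}\|_{L^p(Q_\nu)}$, where $Q_\nu=\nu+[0,1)^d$.

**2. The negative part of local approximations.** Sections 2 and 3 contain the proof of (1.6) for $\theta\ge\sigma/\beta$. Since $E^+_h(f)\le\|f\|_p$, we may assume that $0<\Omega(f,h)\le\|f\|_p$. By dilation and homogeneity we may take $h=1$ and $\Omega(f,1)=1$. Choose $n\ge1$ with $2^{\beta(n-1)}\le\|f\|_p\le2^{\beta n}$ and put $\zeta=\beta\theta$. We have to show that $E_1^+(f)\le C2^{\zeta n}$.

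For $R\in\mathcal D_j$ let $R^*=\overline R+(r+d)[-2^j,2^j]^d$. If $j<n$, let $P_R$ be a best approximation to $f$ in $L^p(R^*)$ by polynomials of total degree less than $m$. If $j=n$, let $P_R=0$. Set
$$e(R)=|R|^{-1/p}\|f-P_R\|_{L^p(R^*)}.$$

Recall ([2], Chapter 5, §4) that for each $t>0$ there is a function $g$ with
$$\|f-g\|_p+t^m\|\nabla^mg\|_p\le C\omega_m(f,t).\tag{2.1}$$
Applying the Poincaré inequality to $g$ on each $R^*$, we get $\sum_{R\in\mathcal D_j}|R|e(R)^p\le C\omega_m(f,2^j)^p$ for $j<n$. Hence
$$\Big(\sum_{R\in\mathcal D_j}|R|e(R)^p\Big)^{1/p}\le\begin{cases}C2^{\alpha j}&\text{for }j\le0,\\ C2^{\beta j}&\text{for }0\le j\le n.\end{cases}\tag{2.2}$$

Let $R\in\mathcal D_j$, and let $R'$ be the parent of $R$ or a cube of $\mathcal D_j$ touching $R$. By the equivalence of norms on polynomials, on the tripled cube $3R^*$ we have
$$|\nabla^l(P_R-P_{R'})|\le C2^{-jl}(e(R)+e(R')),\qquad l=0,1,2.\tag{2.3}$$
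If $R'$ is the parent, then $e(R)\le2^{d/p}e(R')$, so the term $e(R)$ can be dropped.

For $Q\in\mathcal D_0$ define
$$a(Q)=\max_{x\in\overline Q}\,(-P_Q(x))_+.$$

LEMMA 2.4. *We have $E_1^+(f)\le C(1+\|a\|_{\ell^p(\mathcal D_0)})$.*

Proof. Let $c_\nu$ be the $\nu$th B-spline coefficient of $P_{Q_\nu}$, and let $g=\sum c_\nu N_\nu$. Write $\nu\sim Q$ if $N_\nu$ does not vanish identically on $Q$. In that case $Q_\nu\subset Q^*$, so $c_\nu$ differs from the $\nu$th coefficient of $P_Q$ by at most $C(e(Q_\nu)+e(Q))$. Therefore
$$|g-P_Q|\le e'(Q):=C\sum_{\nu\sim Q}e(Q_\nu)\quad\text{on }Q.$$
By (2.2), $\|e'\|_{\ell^p}\le C$ and $\|f-g\|_p\le C$.

Put $c'_\nu=\max\{a(Q)+e'(Q):\nu\sim Q\}$. The spline $g+\sum c'_\nu N_\nu$ is nonnegative, and $\|c'\|_{\ell^p}\le C(1+\|a\|_{\ell^p})$. ∎

We now classify the cubes with $a(Q)>0$. Say that $Q$ has a *well of rank $i$ and strength $\mu$* at $x\in Q^*$ if there is a set $I$ with $\#I=i$ such that

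- all eigenvalues of $\nabla_I^2P_Q(x)$ are at least $\mu$, and
- all components of $\nabla_IP_Q(x)$ are at most $\mu$ in absolute value.

Let $\rho_i=\rho_i(Q)$ be the largest integer $\rho\ge1$ for which $Q$ has a well of rank $i$ and strength $4^\rho a(Q)/(4d^2)$. If there is no such integer, let $\rho_i=0$. These numbers are finite. Passing to subsets of $I$ shows that $\rho_1\ge\dots\ge\rho_d\ge0$.

The next lemma says that $P_Q$ is negative on a set resembling a box with sides $\delta_i=2^{-\rho_i}$.

LEMMA 2.5. *Let $a=a(Q)>0$. There is a measurable set $Z\subset Q^*$ such that $P_Q\le-a/2$ on $Z$, $|Z|\ge c\prod_i\delta_i$, and*
$$|Z\cap K|\le\prod_i\min(\delta_i,t)$$
*for every cube $K$ of side $t$ with edges parallel to the axes.*

Proof. Write $P=P_Q$ and choose $x_0\in\overline Q$ with $P(x_0)=-a$. For $0\le l\le d$ set
$$S_l=\{x\in x_0+[-l,l]^d:P(x)\le-(1-l/(2d))a\}.$$

Let $l<d$, $x\in S_l$ and $\#I=i=d-l$. We claim that the slice $S_{l+1}\cap(x+\mathbb R^I)$ has a projection of measure at least $\delta_i$ onto one of the axes in $I$.

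Suppose not. Then there is a box $B\subset x+\mathbb R^I$, with $x$ in its relative interior, whose faces are at distance less than $\delta_i$ from $x$ and miss $S_{l+1}$. Since $B\subset x_0+[-l-1,l+1]^d$, we have $P>P(x)+a/(2d)$ on the relative boundary of $B$. Put $\mu=a/(d\delta_i)^2$. As $\frac\mu2|y-x|^2\le a/(2d)$ on $B$, the function $P(y)-\frac\mu2|y-x|^2$ attains its minimum over $B$ at a relative interior point. (This is the familiar touching argument from Aleksandrov's maximum principle.) At that point $Q$ has a well of rank $i$ and strength $\mu=4^{\rho_i+1}a/(4d^2)$. This contradicts the definition of $\rho_i$ and proves the claim.

We now construct sets of indices $J_l$ with $\#J_l=l$, and measurable sets $Z_l\subset\pi_{J_l}S_l$. Start with $J_0=\emptyset$ and the one-point set $Z_0$, of measure $1$.

By the claim, for each $z\in Z_l$ there is an index $\iota\notin J_l$ such that the fibre of $\pi_{J_l\cup\{\iota\}}S_{l+1}$ over $z$ has measure at least $\delta_{d-l}$. One index $\iota$ serves a subset of $Z_l$ of measure at least $|Z_l|/d$. Put $J_{l+1}=J_l\cup\{\iota\}$. Over each point of that subset keep the leftmost part of the fibre of measure exactly $\delta_{d-l}$, and call the resulting set $Z_{l+1}$. By Fubini's theorem, $Z=Z_d$ has the required properties. ∎

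Let $\mathcal Q_\rho$ be the family of cubes $Q\in\mathcal D_0$ with $a(Q)>0$ and with given $\rho=(\rho_1,\dots,\rho_d)$.

COROLLARY 2.6. *We have*
$$\|a\|_{\ell^p(\mathcal Q_\rho)}\le C\sum_{s=0}^{\rho_1}2^{X(s,\rho)},\qquad\text{where }X(s,\rho)=-\alpha s+\frac1p\sum_i\min(s,\rho_i).$$

Proof. Let $f_s=\sum_{R\in\mathcal D_{-s}}P_R1_R$. By (2.2), $\|f-f_s\|_p\le C2^{-\alpha s}$. Since $f\ge0$, almost everywhere on the set $Z$ of Lemma 2.5 we have
$$a(Q)/2\le(f_0-P_Q)+\sum_{s=1}^{\rho_1}(f_s-f_{s-1})+(f-f_{\rho_1}).$$

If $g$ is a polynomial of degree less than $m$ on each cube of $\mathcal D_{-s}$, then
$$\frac1{|Z|}\int_Z|g|^p\le C\prod_i\frac{2^s\min(\delta_i,2^{-s})}{\delta_i}\int_{Q^*}|g|^p=C\,2^{\sum_i\min(s,\rho_i)}\int_{Q^*}|g|^p.$$
For $s=\rho_1$ the same bound holds for every $g$, because $|Z|\ge c\prod\delta_i$.

Apply these bounds to the terms above, and take the $\ell^p$ norm over $Q$. The cubes $Q^*$ have bounded overlap, and $\|f_0-P_Q\|_{L^p(Q^*)}\le\|f-f_0\|_{L^p(Q^*)}+e(Q)$. The assertion follows. ∎

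**3. The upper estimate of $E_h^+(f)$.** Corollary 2.6 is effective when the wells are weak. We now show that strong wells are rare.

LEMMA 3.1. *Let $1\le i\le d$, $\mu>0$, and let $F:\mathbb R^d\to\mathbb R^i$ be a polynomial map of degree at most $m$. The set*
$$G=\{x:|DF(x)^Tv|\ge\mu|v|\text{ for all }v\in\mathbb R^i\}$$
*can be covered by at most $C$ sets, on each of which*
$$|x-x'|\le C\big(|x_J-x'_J|+|F(x)-F(x')|/\mu\big)$$
*for some fixed $J$ with $\#J=d-i$. The constant $C$ depends only on $d$ and $m$.*

Proof. We may assume $\mu=1$. For $\#J=d-i$ put $H_J(x)=(x_J,F(x))$ and
$$G_J=\{x:|w|\le3d\,|DH_J(x)w|\text{ for all }w\in\mathbb R^d\}.$$

We first check that the sets $G_J$ cover $G$. For $x\in G$, choose $i$ columns of $DF(x)$ forming a matrix $A$ with the largest $|\det A|$, and let $J$ index the remaining columns. By Cramer's rule, the entries of $T=A^{-1}DF(x)$ are at most $1$ in absolute value. So $\|T\|\le d$, and since $x\in G$, also $\|A^{-1}\|\le d$. The columns of $T$ outside $J$ form the identity matrix. Hence $|w|\le2d(|w_J|+|DF(x)w|)$, and $x\in G_J$.

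Let $M=M(2d)$ and $\lambda=6dM$. The graphs
$$\{(x,\lambda H_J(x)):x\in G_J\}\subset\mathbb R^{2d}$$
form a semialgebraic family parametrized by the coefficients of $F$. By Theorem 1.10, each graph splits into at most $C$ pieces, and two points of one piece are joined in the graph by an arc of length at most
$$M\big(|x-x'|+\lambda|H_J(x)-H_J(x')|\big).$$
By the definition of $G_J$, the length of this arc is at least $\frac{\lambda}{3d}|x-x'|=2M|x-x'|$. Thus $|x-x'|\le\lambda|H_J(x)-H_J(x')|$. ∎

LEMMA 3.2. *There is a constant $\tau>0$ with the following property. Let $0\le j'\le j\le n$, $R\in\mathcal D_j$ and $\mu>0$. Let $\mathcal Q$ be a nonempty family of unit dyadic cubes $Q\subset R$, each of which has a well of rank $i$ with strength in $[\mu,2\mu]$ and satisfies*
$$\sum_{l=1}^j4^{-l}e(Q^{(l)})\le\tau\mu.\tag{3.3}$$
*Then $j<n$, and*
$$\#\{Q^{(j')}:Q\in\mathcal Q\}\le C2^{(d-i)(j-j')}.$$

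Proof. The case $j=0$ is trivial, so let $j\ge1$. The constants below do not depend on $\tau\le1$. After splitting $\mathcal Q$ into at most $2^d$ families, we may assume that all the wells use the same set $I$. Let $x_Q$ be the position of the well of $Q$.

By (2.3) and (3.3), $|\nabla^2(P_Q-P_R)(x_Q)|\le C\tau\mu$. For small $\tau$, the eigenvalues of $\nabla_I^2P_R(x_Q)$ are therefore at least $\mu/2$. In particular $P_R\ne0$, so $j<n$. Moreover, $x_Q$ belongs to the set $G$ of Lemma 3.1 for $F=\nabla_IP_R$, with $\mu/2$ in place of $\mu$.

Take $Q,Q'\in\mathcal Q$ and write $x=x_Q$, $x'=x_{Q'}$. We claim that
$$|F(x)-F(x')|\le C\mu(1+\tau|x-x'|).\tag{3.4}$$
Let $l\ge1$ be the least integer for which $K=Q^{(l)}$ and $K'=Q'^{(l)}$ coincide or touch. Then $l\le j$, $2^l\le C+2|x-x'|$, and $x,x'\in3K^*$. Write
$$\begin{aligned}F(x)-F(x')={}&\nabla_IP_K(x)-\nabla_IP_{K'}(x')+\nabla_I(P_{K'}-P_K)(x')\\&+\big[\nabla_I(P_R-P_K)(x)-\nabla_I(P_R-P_K)(x')\big].\end{aligned}$$
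By the definition of a well, (2.3) and (3.3), each of the first two terms is at most $C\mu(1+\tau2^l)$ in norm. The third is at most
$$C2^{-l}(e(K)+e(K'))\le C\tau\mu2^l.$$
Finally, $|\nabla^2(P_R-P_K)|\le C\tau\mu$ on $3K^*$, so the bracket is at most $C\tau\mu|x-x'|$. This proves (3.4).

Suppose that $x$ and $x'$ lie in the same set of the covering in Lemma 3.1. Then (3.4) gives
$$|x-x'|\le C(|x_J-x'_J|+1+\tau|x-x'|).$$
For small $\tau$ the last term is absorbed, and $|x-x'|\le C(|x_J-x'_J|+1)$.

Now cover $\pi_JR^*$ by $C2^{(d-i)(j-j')}$ cubes of side $2^{j'}$. The points $x_Q$ of the given set lying over one such cube form a set of diameter at most $C2^{j'}$. They account for at most $C$ cubes $Q^{(j')}$. ∎

Put $\eta=\zeta/(2d)$ and $\tau'=\tau(1-2^{-\eta})/2$. Consider a cube $Q\in\mathcal Q_\rho$, where $\rho$ has exactly $k\ge1$ positive entries. For $i\le k$, this cube has a well of rank $i$ and strength $\mu_i=4^{\rho_i}a(Q)/(4d^2)$. Let $j_i$ be the least $j\in\{1,\dots,n\}$ such that
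$$4^{-j}e(Q^{(j)})>\tau'\mu_i2^{-\eta(n-j)}.\tag{3.5}$$
Such a $j$ exists, since otherwise (3.3) would hold with $j=n$ and $\mu=\mu_i$, contrary to Lemma 3.2. As the $\mu_i$ are nonincreasing, $j_1\ge\dots\ge j_k\ge1$. Set
$$j_0=n,\qquad j_{k+1}=0,\qquad u_l=j_l-j_{l+1}\quad(0\le l\le k).$$
Let $\mathcal Q_{\rho,u}$ consist of the cubes of $\mathcal Q_\rho$ with given $u=(u_0,\dots,u_k)$.

LEMMA 3.6. *For each $i=1,\dots,k$,*
$$\|a\|_{\ell^p(\mathcal Q_{\rho,u})}\le C2^{Y_i},\qquad\text{where }Y_i=-2\rho_i+\sum_{l=i}^kb_lu_l+\eta(n-j_i).$$

Proof. Fix $R\in\mathcal D_{j_i}$ and $t\in2^{\mathbb Z}$. Consider the cubes $Q\in\mathcal Q_{\rho,u}$ with $Q\subset R$ and $t\le a(Q)<2t$.

Let $i\le l\le k$. By the minimality of $j_l$, these cubes satisfy (3.3) with $j=j_l-1$ and $\mu=4^{\rho_l}t/(4d^2)$. Lemma 3.2, applied with rank $l$ to the children of a cube of $\mathcal D_{j_l}$, shows that this cube contains at most $C2^{(d-l)u_l}$ of the cubes $Q^{(j_{l+1})}$. (This is trivial if $u_l=0$.) Multiplying over $l$, we find that the number of cubes $Q$ under consideration is at most
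$$C|R|\,2^{-\sum_{l\ge i}lu_l}.$$

By (3.5), such cubes exist only if $t\le C4^{-\rho_i-j_i}2^{\eta(n-j_i)}e(R)$. Sum over these $t$, and then over $R$ using (2.2). This gives
$$\sum_{Q\in\mathcal Q_{\rho,u}}a(Q)^p\le C\,2^{-\sum_{l\ge i}lu_l}\big(4^{-\rho_i}2^{(\beta-2)j_i+\eta(n-j_i)}\big)^p.$$
Since $j_i=\sum_{l\ge i}u_l$, the right-hand side equals $C2^{pY_i}$. ∎

*Proof of* (1.6) *for $\theta\ge\sigma/\beta$.* By Corollary 2.6, the cubes with $\rho=0$ contribute at most $C$ to $\|a\|_{\ell^p}$. In view of Lemma 2.4, Corollary 2.6 and Lemma 3.6, it is enough to show that for each $k=1,\dots,d$,
$$\sum_{u,\rho}\ \sum_{s=0}^{\rho_1}2^{\Psi}\le C2^{\zeta n},\qquad\text{where }\Psi=\min(X(s,\rho),Y_1,\dots,Y_k).\tag{3.7}$$
Here $\rho_1\ge\dots\ge\rho_k\ge1$, $u_l\ge0$ and $u_0+\dots+u_k=n$. Recall that $\zeta>0$, and that $\kappa_lb_l\le\zeta(2+\kappa_l)$ for all $l$.

If $\kappa_k=0$, then $X\le0$ and $Y_1\le Cn-2\rho_1$. The sum in (3.7) is then at most $Cn^{2k+1}\le C2^{\zeta n}$.

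Now let $\kappa=\kappa_k>0$, and put $z=n-j_k=u_0+\dots+u_{k-1}$. The numbers $\lambda_i=\kappa_i-\kappa_{i-1}$, $1\le i\le k$, are nondecreasing, lie in $[0,1/p]$, and have sum $\kappa$. In particular $\lambda_k\ge\kappa/d$. Since
$$\frac1p\min(s,\rho_i)\le\lambda_i\rho_i+\Big(\frac1p-\lambda_i\Big)s\qquad\text{and}\qquad\sum_{i=1}^k\Big(\frac1p-\lambda_i\Big)=\alpha,$$
we have $X\le\sum\lambda_i\rho_i$. Consequently,
$$\begin{aligned}(2+\kappa)\Psi&\le2X+\sum_{i=1}^k\lambda_iY_i\le\sum_{l=1}^k\kappa_lb_lu_l+\kappa\eta z\\&\le\zeta\sum_{l=0}^k(2+\kappa_l)u_l+\kappa\eta z\le\zeta(2+\kappa)n-(\zeta\lambda_k-\kappa\eta)z.\end{aligned}$$
By the choice of $\eta$, this yields
$$\Psi\le\zeta n-cz.\tag{3.8}$$

It remains to gain decay in $\rho$ and $s$. Put
$$v=\rho_1-\min(s,\rho_k),\qquad w=\rho_1-\frac{b_kn}{2+\kappa}.$$
We have $X=\kappa s-\frac1p\sum_{i\le k}(s-\rho_i)_+$ and $v=(\rho_1-s)+(s-\rho_k)_+$. Hence
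$$X\le\kappa\rho_1-cv\le\zeta n+\kappa w-cv.$$
Also,
$$Y_1\le b_kn-2\rho_1+Cz\le\zeta n-2w+Cz.$$

Let $\Theta=\zeta n-\Psi$. From (3.8) we get $z\le C\Theta$. The bound for $Y_1$ then gives $w\le C\Theta$, and the bound for $X$ gives $-w\le C\Theta$ and $v\le C\Theta$. Therefore
$$\Psi\le\zeta n-c(z+v+|w|).$$
For given $\rho_1$, $z$ and $v$, there are at most $(z+1)^k(v+1)^k$ choices of $(u,\rho,s)$. Summing over $\rho_1$, $z$ and $v$, we obtain (3.7). ∎

**4. The lower estimate of $E_h^+(f)$.** The examples are paraboloids lowered slightly below zero and repaired on a small set. Univariate functions of this kind are customary in constrained approximation (cf. [6], [7]). Here the codimension and the two scales have to be matched to the upper estimate.

Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For a vector $y$ write $\chi(y)=\prod\chi(y_i)$.

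LEMMA 4.1. *Let $1\le k\le d$, $\kappa_k>0$, $b_k>0$, and put $\sigma_k=\kappa_kb_k/(2+\kappa_k)$. For every sufficiently large integer $L$ there is a smooth function $F_L\ge0$, supported in $[-2L,2L]^d$, such that*
$$\Omega(F_L,1)\le C,\qquad\|F_L\|_p\le CL^\beta,$$
*and $\|F_L-g\|_{L^p([0,L]^d)}\ge cL^{\sigma_k}$ for every nonnegative $g\in\mathcal S_1$.*

Proof. Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$. Define $\delta$ by $\delta^{2+\kappa_k}=L^{-b_k}$, and put
$$f_1=(|y|^2-\delta^2)\chi(y/L)\chi(z/L),\qquad f_2=\delta^2\chi(y/\delta)\chi(z/L),\qquad f=f_1+f_2.$$
If $|y|\le\delta$, then $f=|y|^2\chi(z/L)$. Otherwise both summands are nonnegative. Thus $f\ge0$.

Let $M=L^{(d-k)/p-b_k}$. Estimating the functions and their derivatives of order $m$, we get $\|f\|_p\le CL^{2+d/p}=CML^\beta$ and
$$\omega_m(f_1,t)\le CL^{2+d/p}\min(1,t/L)^m\le CMt^\beta,$$
$$\omega_m(f_2,t)\le C\delta^{2+k/p}L^{(d-k)/p}\min(1,t/\delta)^m\le CMt^\alpha.$$

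Let $g\in\mathcal S_1$ be nonnegative. On each of the $L^{d-k}$ unit cubes making up $[0,1]^k\times[0,L]^{d-k}$, the function $g-f_1$ is a polynomial of bounded degree. It is at least $\delta^2$ where $y=0$, so its $L^p$ norm on that cube is at least $c\delta^2$. Hence, for large $L$,
$$\|f-g\|_{L^p([0,L]^d)}\ge(c\delta^2-C\delta^{2+k/p})L^{(d-k)/p}\ge c'M\delta^{-\kappa_k}=c'ML^{\sigma_k}.$$
Take $F_L=f/M$. ∎

If $\sigma>0$, apply Lemma 4.1 with the $k$ for which $\sigma_k=\sigma$. Inserting $F_L$ into (1.6) gives $\sigma\le\beta\theta$. This completes the proof of Theorem 1.5.

For $\alpha=0$, $\beta=m$ we obtain Theorem 1.3 whenever $\theta_0>0$, that is, whenever $m>2+1/p$. The remaining cases follow from (1.1) and from (1.8), proved in the next section.

The exponent cannot be lowered even if the constant is allowed to depend on $f$.

COROLLARY 4.2. *Let $m>2+1/p$. There is a nonnegative $f\in L^p(\mathbb R^d)$ with compact support such that, for every $0\le\theta<\theta_0$,*
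$$\limsup_{n\to\infty}\frac{E^+_{2^{-n}}(f)}{\omega_m(f,2^{-n})^{1-\theta}}=\infty.$$

Proof. Use Lemma 4.1 with $\alpha=0$, $\beta=m$ and the extremal $k$. Let $L_l\ge2^{l+4}$ be powers of $2$, to be chosen below. Put $h_l=L_l^{-2}$ and $x_l=(2^{-l},0,\dots,0)$, and define
$$G_l(x)=L_l^{-m}h_l^{-d/p}F_{L_l}\big((x-x_l)/h_l\big),\qquad f=\sum_{l\ge1}\varepsilon_lG_l,$$
where $\varepsilon_1=1$ and $\varepsilon_{l+1}=\varepsilon_lL_l^{-m}$. The $G_l$ are supported in the disjoint cubes $x_l+[-2/L_l,2/L_l]^d$. They satisfy $\|G_l\|_p\le C$ and $\omega_m(G_l,h_l)\le CL_l^{-m}$.

The sum of the first $l-1$ terms of $f$ is smooth, so its modulus at $h_l$ is $O(L_l^{-2m})$. Choose $L_l$ so large that this modulus is at most $\varepsilon_lL_l^{-m}$, and that $\varepsilon_l\ln L_l\ge1$. Then
$$\omega_m(f,h_l)\le C\varepsilon_lL_l^{-m},\qquad E^+_{h_l}(f)\ge c\,\varepsilon_lL_l^{-m(1-\theta_0)}.$$
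The quotient at $h_l$ is at least $c\,\varepsilon_l^\theta L_l^{m(\theta_0-\theta)}$, which tends to infinity. ∎

**5. Splines with nonnegative coefficients.** In this section $m\ge3$ and $q=2+1/p$. For a sequence $v$ on $\mathbb Z$ let $\Delta v_n=v_{n+1}-v_n$, and let
$$\operatorname{Var}_p(v)=\sup_{n_0<n_1<\dots<n_l}\Big(\sum_i|v_{n_{i+1}}-v_{n_i}|^p\Big)^{1/p}.$$
The second inequality below is a discrete form of a known embedding into the functions of bounded $p$-variation (cf. [13]).

LEMMA 5.1. *Let $u\in\ell^p(\mathbb Z)$ be nonnegative, $v_n=u_{n+1}-2u_n+u_{n-1}$, and $\vartheta>0$. Then*
$$\|(v-\vartheta u)_+\|_{\ell^p}\le C_\vartheta\operatorname{Var}_p(v).$$
*Moreover, every $v\in\ell^p(\mathbb Z)$ satisfies $\operatorname{Var}_p(v)^p\le C\|v\|_{\ell^p}^{p-1}\|\Delta v\|_{\ell^p}$.*

Proof. Choose an integer $K\ge1$ with $\vartheta K^2\ge4$. Split the set $\{n:v_n>\vartheta u_n\}$ into residue classes modulo $2K$. Let $n<n'$ be consecutive points of one class, with $n'-n=2K'$, and let $w$ be the minimum of $v$ on $[n,n']$. Then
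$$wK'^2\le u_n+u_{n'}-2u_{n+K'}\le\frac2\vartheta\max(v_n,v_{n'}).$$
So $w\le\frac12\max(v_n,v_{n'})$, and $v_n$ is at most twice the oscillation of $v$ on $[n,n']$. If the class has a last point, the value of $v$ there is at most $\operatorname{Var}_p(v)$, because $v$ tends to $0$. Summing $p$th powers proves the first inequality.

For the second, put $\phi(s)=|s|^{p-1}s$. Since $|s-s'|^p\le2^{p-1}|\phi(s)-\phi(s')|$, we have
$$\operatorname{Var}_p(v)^p\le C\sum_n|\phi(v_{n+1})-\phi(v_n)|\le C\sum_n(|v_n|+|v_{n+1}|)^{p-1}|\Delta v_n|.$$
Now apply Hölder's inequality. ∎

*Proof of Theorem* 1.7. Take $h=1$. For any $f\in L^p(\mathbb R^d)$ put $u_\nu=\int fN_\nu$, and let $v^i$ be the central second difference of $u$ in the $i$th direction. Define
$$c_\nu=u_\nu-\frac r{12}\sum_{i=1}^dv^i_\nu,\qquad Tf=\sum_\nu c_\nu N_\nu.$$

The function $N_\nu$ is a probability density with mean $\xi_\nu=\nu+(r/2,\dots,r/2)$ and covariance $r/12$ times the identity. Hence, if $f$ is a polynomial $P$ of degree at most $2$, then
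$$c_\nu=P(\xi_\nu)-\frac r{24}\sum_i\partial_i^2P.\tag{5.2}$$
By Marsden's identity, this is the $\nu$th B-spline coefficient of $P$. So $T$ is local, bounded, and reproduces quadratic polynomials. The local approximation estimate preceding (2.2) then gives $\|f-Tf\|_p\le C\omega_3(f,1)$.

Let $V_i(f)$ be the $\ell^p$ norm, over all lattice lines in the $i$th direction, of the $p$-variation of $v^i$ on the line. Consider the seminorm
$$W(f)=\|f-Tf\|_p+\sum_iV_i(f).$$
If $f\ge0$, then $u\ge0$, and with $\vartheta=12/(rd)$ we have $(-c_\nu)_+\le\frac r{12}\sum_i(v^i_\nu-\vartheta u_\nu)_+$. Replace the negative coefficients of $Tf$ by zero. Lemma 5.1 shows that
$$\widetilde E_1(f)\le CW(f).$$

For arbitrary $f$, the $\ell^p$ norms of $v^i$ and of its difference in the $i$th direction are at most $\omega_2(f,1)$ and $\omega_3(f,1)$ respectively. The second part of Lemma 5.1, Hölder's inequality and the bound $\omega_3\le2\omega_2$ give
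$$W(f)\le C\omega_2(f,1)^{1-1/p}\omega_3(f,1)^{1/p}\le C\omega_m(f,1)^{q/m}\|f\|_p^{1-q/m}.\tag{5.3}$$
In the last step we used $\omega_l(f,1)\le C\omega_m(f,1)^{l/m}\|f\|_p^{1-l/m}$ for $l\le m$, a consequence of Marchaud's inequality ([2], Chapter 5, §4). This proves (1.8), and the sufficiency of $\theta\ge1-q/m$.

Next let $g_j$ be given by (2.1) with $t=2^j$. By (5.3), $W(f-g_0)\le C\omega_m(f,1)$ and
$$W(g_{j-1}-g_j)\le C2^{-jq}\omega_m(f,2^j),\qquad W(g_j)\le C2^{-jq}\|f\|_p.$$
Since $W$ is a seminorm, (1.9) follows.

Finally, let $h=2^{-n}\le1/r$ and $\xi=rh/2$. For integers $l\ge0$ with $2^lrh\le1$, define
$$\varphi_l(x)=(x_1-\xi)^2\chi(2^l(x_1-\xi))\chi(x_2)\cdots\chi(x_d).$$
These functions are nonnegative and supported in $[-3,3]^d$, and
$$\|\varphi_l\|_p\le C2^{-lq},\qquad\omega_m(\varphi_l,t)\le C2^{-lq}\min(1,2^lt)^m.\tag{5.4}$$
On $[0,h]\times[0,1]^{d-1}$, each of them equals $(x_1-\xi)^2$. By (5.2), the coefficients of this polynomial with $\nu_1=0$, for the step $h$, are equal to $-rh^2/12$. So on each of the $h^{1-d}$ grid cubes of this slab, its distance from a spline with nonnegative coefficients is at least $ch^{2+d/p}$. Hence
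$$\widetilde E_h(\varphi_0+\dots+\varphi_l)\ge c(l+1)h^q.\tag{5.5}$$
Taking $l=0$ and letting $h\to0$, we see that $m(1-\theta)\le q$ is necessary. ∎

EXAMPLE.

(5.6) Let $m\ge3$, $0<\alpha<m$ and $\gamma>0$. As in [8], let $U^+$ be the class of nonnegative $f$ such that
$$\|f\|_p\le1,\qquad\omega_m(f,t)\le t^\alpha,\qquad\|f\|_{L^p(\mathbb R^d\setminus[-\lambda,\lambda]^d)}\le\lambda^{-\gamma}$$
for all $t,\lambda>0$. Then, as $n\to\infty$,
$$\sup_{f\in U^+}\widetilde E_{2^{-n}}(f)\ \begin{cases}\le C2^{-n\alpha}&\text{if }\alpha<2+1/p,\\ \asymp n2^{-n\alpha}&\text{if }\alpha=2+1/p,\\ \asymp2^{-n(2+1/p)}&\text{if }\alpha>2+1/p.\end{cases}$$

The upper bounds follow from (1.9). By (5.4), a fixed multiple of $\varphi_0$ belongs to $U^+$. When $\alpha=q<m$, so does a fixed multiple of the sum of all the $\varphi_l$. The lower bounds now follow from (5.5).

Thus splines with nonnegative coefficients, which are used in [8] for $\alpha<2$, approximate $U^+$ with the order $2^{-n\alpha}$ precisely when $\alpha<2+1/p$.
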